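# Every Observation Picks Its Own Witness: Sharp Variable Importance Bounds with Unobserved Confounding and the Rashomon Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

When relevant features go unrecorded, the importance of a variable to the true conditional mean can only be bounded. The UNIVERSE interval of Donnelly, Katta, Borgonovo and Rudin (2026) does this by widening the range of importance over a Rashomon set by an assumed amount of drift. We show that this interval is generally not sharp, and we determine the sharp bounds under the same sensitivity assumptions. They can be informative even with no assumption on drift. For bounded outcomes and importance scores, we construct a confidence interval that has the same finite-sample coverage guarantee as UNIVERSE, lies inside it on every dataset, and converges to the sharp bounds. Its excess width is governed by two terms: $\sqrt{\ln|\mathcal F|/n}$ for a model class $\mathcal F$, and $\sqrt{M/n}$ for a Rashomon set of $M$ classifiers. We prove that the first is optimal up to a constant and the second up to a logarithmic factor.

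## 1 INTRODUCTION

Two obstacles separate a variable importance (VI) score from a statement about the process that generated the data. Many models may fit equally well while using different variables, and the process may depend on a variable $U$ that nobody measured. Donnelly et al. (2026) handle both at once. Each value of $U$ defines a sub-model of the observed features. Suppose that every sub-model has loss at most $\epsilon$, and that its importance differs by at most $\tau$ between its own subgroup and the remaining population. Their main result (Theorem 3) shows that the range of VI over a Rashomon set, widened by $\tau$ and by sampling corrections, covers the true importance.

Table 1 shows how much this can lose. In the XOR example that motivates their work, the interval contains zero even with infinite data and the true values of $\epsilon$ and $\tau$. Yet the same assumptions imply that the variables matter, and in the last row they determine the importance exactly.

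| Model class | Variable | True VI | UNIVERSE, $n\to\infty$ | Sharp bounds |
|---|---|---|---|---|
| All Boolean functions | $X_1$ | $1/2$ | $[-1/4,\ 3/4]$ | $[1/4,\ 1/2]$ |
| All Boolean functions | $X_2$ | $1/4$ | $[-1/2,\ 3/4]$ | $[1/8,\ 3/8]$ |
| Parities and their negations | $X_1$ | $1/2$ | $[-1/4,\ 3/4]$ | $\{1/2\}$ |

*Table 1: Bounds on model reliance, derived in Section 4. The last column is unchanged if the drift assumption is dropped.*

The unused information is that the sub-models must together account for the observed distribution. In this work, we exploit it by **allocating observations to members of the Rashomon set**. We show that allocations characterize the identified set (Theorem 1) and give a finite-sample interval nested in UNIVERSE (Theorem 2). We then bound its excess width (Theorem 3) and show that no valid procedure does substantially better (Theorem 4).

## 2 RELATED WORK

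We discuss (i) importance over Rashomon sets, (ii) partial identification, and (iii) estimation of nonsmooth functionals. We know of no earlier sharp bounds or minimax lower bounds for the model of Donnelly et al. (2026), which is the closest work.

**Variable importance and the Rashomon effect.** Fisher et al. (2019) introduced the range of model reliance over a Rashomon set and its estimation by U-statistics. Their Proposition 7 avoids a union bound by tracking only two extreme models, and we reuse that idea. Donnelly et al. (2023) study the distribution of VI over Rashomon sets. Laberge et al. (2023) optimize local attributions over them, and Xin et al. (2022) enumerate them for trees. These works do not bound importance under omitted variables.

**Partial identification.** Chernozhukov et al. (2022) bound omitted-variable bias for linear functionals of a regression. Describing an identified set through the conditional law of a latent variable is standard in econometrics (Ekeland et al., 2010; Beresteanu et al., 2011; Schennach, 2014; Li, 2026), and Theorem 1 follows that approach. Li and Henry (2022) obtain finite-sample inference by matching observations to simulated latent draws. They need a parametric latent distribution, which we do not have. Ji et al. (2023) use duality for inference on partially identified causal effects. Our proof of Theorem 3 adapts the familiar comparison of a random allocation program with its expected instance (e.g., Devanur et al., 2011).

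**Nonsmooth functionals.** Our first lower bound embeds the estimation of an $L_1$ distance (Jiao et al., 2018) in a VI problem. It uses the moment-matching method of Lepski et al. (1999) and Cai and Low (2011).

## 3 METHODS

We observe $n\ge2$ i.i.d. copies $Z_i$ of $Z=(X,Y)\sim P$, where $X\in\mathcal X\subseteq\mathbb R^p$ and $Y\in[0,1]$. As in Donnelly et al. (2026), the model class $\mathcal F$ is finite. Its members are measurable maps $\mathcal X\to[0,1]$, and we call them *classifiers* if they take values in $\{0,1\}$. For a loss $\ell\in[0,1]$, let $L(f)$ and $\hat L(f)$ be the expected and empirical losses. The Rashomon sets are
$$\mathcal R(\epsilon)=\{f\in\mathcal F:L(f)\le\epsilon\},\qquad \hat{\mathcal R}(\epsilon)=\{f\in\mathcal F:\hat L(f)\le\epsilon\}.$$

Fix a variable $j$. Its local importance is $\phi_f(z)=\mathbb E\,h(f;z,Z')$, where $Z'\sim P$ and $h\in[-1,1]$ is known. Its global importance is $\Phi(f)=\mathbb E\phi_f(Z)$. After rescaling, this covers any known bounded local score, such as absolute SHAP with a fixed background. It also covers subtractive model reliance (MR), where $h$ is the change in loss when $x_j$ is replaced by $x'_j$. We use the estimates
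$$\hat\phi_{if}=\frac1{n-1}\sum_{k\ne i}h(f;Z_i,Z_k),\qquad\hat\Phi(f)=\frac1n\sum_i\hat\phi_{if}.$$
For a set $S\subseteq\mathbb R$, write $S\oplus a=\{x+y:x\in S,\ |y|\le a\}$.

The following definition collects the sensitivity assumptions of Donnelly et al. (2026).

**Definition 1.** A *completion* of $P$ is a joint law of $(Z,U)$ with $Z\sim P$ and $U$ finitely supported, together with sub-models $f_u\in\mathcal F$ such that $\mathbb E[Y\mid X,U]=f_U(X)$ a.s. It is *$(\epsilon,\tau)$-admissible* if, for every $u$ in the support of $U$,
$$L(f_u)\le\epsilon,\qquad\big|\mathbb E[\phi_{f_u}(Z)\mid U=u]-\mathbb E[\phi_{f_u}(Z)\mid U\ne u]\big|\le\tau .$$
The second condition is void if $U$ is constant. The *importance* of the completion is $\theta^*=\mathbb E\phi_{f_U}(Z)$. The *identified set* $\mathcal I(\epsilon,\tau)$ consists of the importances of all admissible completions.

Setting $\tau=2$ removes the drift assumption, so we may take $\tau\le2$ in our procedure.

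The UNIVERSE interval, which covers $\theta^*$ with probability at least $1-\delta-\gamma$, is
$$\hat I_{\rm U}=\Big[\min_{f\in\hat{\mathcal R}_\lambda}\hat\Phi(f),\ \max_{f\in\hat{\mathcal R}_\lambda}\hat\Phi(f)\Big]\oplus(\tau+\alpha),$$
$$\hat{\mathcal R}_\lambda=\Big\{f:\hat L(f)+\lambda(f)\le\epsilon+\sqrt{\tfrac{\ln(C/\delta)}{2n}}+\sup\lambda\Big\}.$$
Here $\lambda$ is a regularizer and $C$ bounds the size of the population Rashomon set. The constant $\alpha$ satisfies $\mathbb P(\max_u|\hat\Phi(f_u)-\Phi(f_u)|\le\alpha)\ge1-\gamma$.

All our proofs are in Appendix B.

### 3.1 Characterizing the Identified Set

A conditional mean of $0$ or $1$ determines the outcome. We therefore call $f$ *compatible* with $(x,y)$ unless $f(x)\in\{0,1\}$ and $y\neq f(x)$.

**Definition 2.** An *allocation* on $R\subseteq\mathcal F$ is a measurable map $w$ that sends $P$-almost every $z$ to a probability vector $(w_f(z))_f$ supported on the members of $R$ compatible with $z$. Define
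$$\theta(w)=\sum_f\mathbb E[w_f(Z)\phi_f(Z)],\qquad \pi_f=\mathbb E\,w_f(Z),$$
$$D_f=\mathbb E\big[w_f(Z)(\phi_f(Z)-\Phi(f))\big],\qquad B_{f,A}=\mathbb E\big[w_f(Z)\mathbf 1_A(X)(Y-f(X))\big].$$
The allocation is *$\tau$-exact* if $|D_f|\le\tau\pi_f$ and $B_{f,A}=0$ for every $f$ and every Borel set $A$. Let $\Theta(\epsilon,\tau)$ be the range of $\theta$ over $\tau$-exact allocations on $\mathcal R(\epsilon)$.

These constraints are linear in $w$ and involve only the observed distribution.

**Theorem 1 (Sharp bounds).** *The set $\Theta(\epsilon,\tau)$ is a compact interval, possibly empty, and*
$$\mathcal I(\epsilon,\tau)\subseteq\Theta(\epsilon,\tau)\subseteq\mathcal I(\epsilon,\tau')\qquad\text{for every }\tau'>\tau .$$
*For all but at most $|\mathcal R(\epsilon)|$ values of $\tau$, it equals the closure of $\mathcal I(\epsilon,\tau)$.*

All completions of $P$ generate the same data. Any procedure that is valid under Definition 1 must therefore cover each point of $\mathcal I(\epsilon,\tau)$ at its nominal level. This makes $\Theta$ the right target for a confidence interval. Without a drift assumption, it has a closed form for classifiers.

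**Corollary 1.** *If $\mathcal F$ consists of classifiers and an $(\epsilon,2)$-admissible completion exists, then*
$$\mathcal I(\epsilon,2)=\Theta(\epsilon,2)=\Big[\mathbb E\min_{f\in\mathcal R(\epsilon):\,f(X)=Y}\phi_f(Z),\ \ \mathbb E\max_{f\in\mathcal R(\epsilon):\,f(X)=Y}\phi_f(Z)\Big].$$

In contrast, $\hat I_{\rm U}$ contains all of $[-1,1]$ whenever it is nonempty and $\tau=2$.

We also need a measure of how far an allocation is from being exact. Fix a family $\mathcal A$ of $J$ disjoint Borel subsets of $\mathcal X$. For classifiers, compatibility already forces $B_{f,A}=0$, and we take $J=0$. Define the *net drift* and the *total violation* by
$$D(w)=\sum_fD_f,\qquad V(w)=\sum_f(|D_f|-\tau\pi_f)_++\sum_f\sum_{A\in\mathcal A}|B_{f,A}| .$$
Let $\Theta(\epsilon,\tau;\rho,\sigma)$ be the range of $\theta$ over allocations on $\mathcal R(\epsilon)$ with $V(w)\le\rho$ and $|D(w)|\le\tau+\sigma$.

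**Proposition 1.** *We have*
$$\Theta(\epsilon,\tau)\subseteq\Theta(\epsilon,\tau;\infty,0)\subseteq\Big[\min_{\mathcal R(\epsilon)}\Phi-\tau,\ \max_{\mathcal R(\epsilon)}\Phi+\tau\Big].$$
*If $\tau>0$ and a single model maximizes (minimizes) $\Phi$ over $\mathcal R(\epsilon)$, the second inclusion is strict at the upper (lower) endpoint.*

The interval on the right is the population version of $\hat I_{\rm U}$ without regularization. Thus, **for $\tau>0$, UNIVERSE can be sharp only when the extreme models are tied.**

### 3.2 Covering $\theta^*$ in Finite Samples

A *sample allocation* on $R$ is a matrix $(w_{if})$ whose $i$th row is a probability vector on the members of $R$ compatible with $Z_i$. Define $\hat\theta,\hat\pi_f,\hat D_f,\hat D,\hat V$ as above, with sample averages in place of expectations and $\hat\phi_{if},\hat\Phi(f)$ in place of $\phi_f(Z_i),\Phi(f)$. For $\delta,\gamma\in(0,1)$, set
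$$t=\sqrt{\frac{\ln(14/\delta)}{2n}},\qquad s=\frac1n+\sqrt{\frac{\ln(14\min\{n,|\mathcal F|\}/\delta)}{2n}},\qquad\kappa=1+\frac{\sqrt J}2 .$$
Let $\hat{\mathcal W}$ be the set of sample allocations on $\hat{\mathcal R}(\epsilon+s)$ that satisfy
$$|\hat D(w)|\le\tau+20t,\qquad\hat V(w)\le\kappa\sum_f\sqrt{\hat\pi_f/n}+20t .\tag{1}$$
The square-root term adapts to the number of models that $w$ uses, so the number of latent groups need not be known. The set $\hat{\mathcal W}$ is convex, and two second-order cone programs give the range of $\hat\theta$ over it. For classifiers with $\tau=2$, the constraints (1) hold automatically, and the endpoints are averages of row minima and row maxima.

Next set $s_0=\sqrt{\ln(4/\delta)/(2n)}$ and $\alpha'=\min\{\alpha,\sqrt{8\ln(2/\gamma)/n}\}$, where $\alpha=\infty$ is allowed. Our interval is $\hat I=\hat I_1\cap\hat I_2$, where
$$\hat I_1=\hat\theta(\hat{\mathcal W})\oplus4t,\qquad\hat I_2=\Big[\min_{\hat{\mathcal R}(\epsilon+s_0)}\hat\Phi,\ \max_{\hat{\mathcal R}(\epsilon+s_0)}\hat\Phi\Big]\oplus(\tau+\alpha').$$
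A range over an empty set is empty.

**Theorem 2 (Coverage and nesting).** *For every $(\epsilon,\tau)$-admissible completion and every $n\ge2$,*
$$\mathbb P(\theta^*\in\hat I)\ge1-\delta-\gamma .$$
*Moreover, $\hat I\subseteq\hat I_{\rm U}$ on every dataset, for every regularizer $\lambda$ and every $C\ge4$.*

**The interval $\hat I$ keeps the UNIVERSE guarantee, is never wider, and requires no bound on the size of the Rashomon set.** Replacing $C$ by $4$ in $\hat I_2$ uses only half of the error budget $\delta$. The other half pays for $\hat I_1$, which delivers sharpness.

### 3.3 Connecting $\hat I$ to the Sharp Bounds

**Theorem 3 (Excess width).** *Suppose an $(\epsilon,\tau)$-admissible completion exists. For $0<\beta\le\delta$, let*
$$r=\sqrt{\frac{\ln(14|\mathcal F|/\beta)}{2n}},\qquad M=|\mathcal R(\epsilon+3r)| .$$
*With probability at least $1-\beta$,*
$$\hat I\subseteq\Theta\Big(\epsilon+3r,\ \tau;\ \kappa\sqrt{M/n}+42r,\ \ 42r\Big)\oplus21r .$$

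The theorem describes two regimes. Once $n\gg\ln|\mathcal F|$, the interval enforces compatibility and the net drift bound, which give the strict gain in Proposition 1. Once also $n\gg\kappa^2M$, it enforces the constraints on individual models.

**Corollary 2.** *Fix $P,\mathcal F,\epsilon,\tau,\delta,\gamma$, and suppose an admissible completion exists.*

1. *Suppose that $\mathcal F$ consists of classifiers, or that $\mathcal A=\mathcal A_n$ are successively finer partitions that generate the Borel sets of $\mathcal X$ and satisfy $|\mathcal A_n|=o(n)$. Then $\mathbb P(\hat I\subseteq\Theta(\epsilon,\tau)\oplus\eta)\to1$ for every $\eta>0$.*
2. *Suppose that $Z$ has finite support, and that either $\mathcal F$ consists of classifiers or $\mathcal A$ consists of the support points of $X$. Then $\hat I\subseteq\Theta(\epsilon,\tau)\oplus O_P(n^{-1/2})$.*
3. *For classifiers and $\tau=2$, we have $\hat I\subseteq\Theta(\epsilon+3r,2)\oplus21r$ with probability at least $1-\beta$, for every $n\ge2$.*

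Donnelly et al. (2026) state a different kind of tightness in the second half of their Theorem 1: that the enlarged empirical Rashomon set lies in the population set with high probability. We do not use this claim. It fails for a single model whose loss is constant and lies between the two thresholds. Part (b) of the next theorem shows that some enlargement of $\epsilon$ is unavoidable.

### 3.4 Limits for Any Valid Interval

Call an interval procedure *honest* for $(\mathcal F,\epsilon,\tau)$ if it covers $\theta^*$ with probability at least $4/5$ under every admissible completion of every $P$.

**Theorem 4 (Lower bounds).** *There are absolute constants $c>0$ and $m_0$ such that the following hold for MR with 0–1 loss, all $m\ge m_0$, and all $n\ge2$.*

*(a) There is a class of $m+1$ classifiers and a $\tau\in[1/9,4/9]$ with the following property. For every $\epsilon\ge0$ and every honest $I$, some $P$ with an admissible completion satisfies*
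$$\mathbb P\big(I\not\subseteq\Theta(1,\tau;\rho,\infty)\oplus\rho\big)\ge\frac34,\qquad\rho=c\min\Big\{\frac1{\ln m},\sqrt{\frac m{n\ln m}}\Big\}.$$
*If $b\in(0,1)$, $n\le m^{1-b}$, and $m$ is large enough in terms of $b$, the same holds with $\rho=cb$.*

*(b) Let $\epsilon=1/4$ and $\tau\ge1/2$. There is a class of $m+1$ classifiers and a $P$ with an admissible completion such that*
$$\Theta\big(\epsilon+c\min\{1,\sqrt{\ln m/n}\},\ \tau;\ \infty,\infty\big)=\{0\},$$
*but every honest interval contains $3/8$ with probability at least $3/4$.*

By (b), the enlargement $3r$ of the threshold in Theorem 3 has the optimal order. By (a), the term $\sqrt{M/n}$ is optimal up to a factor $O(\sqrt{\ln M})$ when $n\ge M\ln M$. **Valid bounds need not pay for the size of the Rashomon set, but sharp bounds can require a sample almost as large as that set.**

## 4 CASE STUDY

We now derive Table 1, using the example in Appendix B of Donnelly et al. (2026). Let $X_1,X_2,X_3,U$ be independent fair bits. Let $Y=X_1\text{ XOR }X_2$ when $U=0$, and $Y=X_1\text{ XOR }X_3$ otherwise. We use MR with 0–1 loss.

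Both sub-models have loss $\epsilon=1/4$. A variable used by a sub-model has importance $1/2$ in that sub-model's group and $0$ outside it, so $\tau=1/2$.

On $\{X_2\ne X_3\}$, the label is a fair coin given $X$. Hence $\mathcal R(1/4)$ consists of the models in $\mathcal F$ that equal $x_1\text{ XOR }x_2$ on $\{x_2=x_3\}$, and only that event contributes to $\Phi$. For a compatible pair, $\phi_f(z)=1/2$ if flipping $x_j$ changes $f(x)$, and $\phi_f(z)=0$ otherwise.

**Importance of $X_1$.** On $\{x_2=x_3\}$, flipping $x_1$ changes every model in the Rashomon set. So $\Phi\equiv1/4$, and UNIVERSE gives $[-1/4,3/4]$. On $\{x_2\ne x_3\}$, a compatible Boolean function may or may not change, so Corollary 1 gives $[1/4,1/2]$. Among parities and their negations, the Rashomon set contains only the two true sub-models. Both always change, which gives $\{1/2\}$.

**Importance of $X_2$.** On $\{x_2=x_3\}$, flipping $x_2$ leads to a point where $f$ is unrestricted. So $\Phi$ has extremes $0$ and $1/4$, and UNIVERSE gives $[-1/2,3/4]$. On $\{x_2\ne x_3\}$, every compatible model changes exactly when $y\ne x_1\text{ XOR }x_3$. This event has total probability $1/4$ and contributes $1/8$, so Corollary 1 gives $[1/8,3/8]$.

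In each case $|\phi_f-\Phi(f)|\le1/2$ on compatible pairs, so $\Theta(1/4,1/2)=\Theta(1/4,2)$. **The sharp bounds show that $X_2$ matters, although the Rashomon set contains a model that ignores it.** That model cannot account for the observations it misclassifies.

## 5 CONCLUSION

We found the sharp bounds in the UNIVERSE model and gave a finite-sample interval that converges to them. For classifiers, its excess-width guarantee is optimal up to a logarithmic factor.

Some limitations remain. We assume bounded outcomes and importance scores. Our constants are not optimized, so $\hat I$ may equal $\hat I_2$ in moderate samples, and we report no experiments. We have not closed the logarithmic gap in Theorem 4(a) or proved a lower bound in terms of $J$.

We also make full use of the assumption that the sub-models are conditional means in $\mathcal F$. An analyst who doubts this can declare every pair compatible and set $J=0$. The proofs of Theorems 2 and 3 then apply to any sub-models satisfying the two inequalities in Definition 1.

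## A NOTATION AND TOOLS

For a sample allocation, a tilde (as in $\tilde\theta,\tilde D_f,\tilde B_{f,A},\tilde D,\tilde V$) denotes the sample quantity computed with the true $\phi_f(Z_i)$ and $\Phi(f)$. Thus
$$\max\{|\hat D-\tilde D|,\ |\hat V-\tilde V|\}\le\sum_f|\hat D_f-\tilde D_f| .\tag{2}$$

A function of $n$ independent inputs is *$c$-stable* if changing one input changes its value by at most $c/n$. For example, $\hat L(f)$ is 1-stable. The statistic $\hat\Phi(f)$ is 4-stable, because one observation enters $2(n-1)$ of its $n(n-1)$ terms.

We use three known results. The first two appear in Boucheron et al. (2013).

**(T1) Bounded differences.** If $g$ is $c$-stable, then $\mathbb P(g-\mathbb Eg>cx)\le e^{-2nx^2}$ for $x>0$, and $\operatorname{Var}g\le c^2/(4n)$.

**(T2) Maximal inequality.** If each of $g_1,\dots,g_N$ is an average of $k$ independent variables in $[-1,1]$, then $\mathbb E\max_l|g_l-\mathbb Eg_l|\le\sqrt{2\ln(2N)/k}$.

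**(T3) Moment matching** (Cai and Low, 2011, Lemma 1, with Bernstein's approximation bound quoted there). There is a $c_0>0$ such that the following holds for every even $K\ge2$. There are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $K$ and $\int|x|\,d\nu_1-\int|x|\,d\nu_0\ge c_0/K$.

## B PROOFS

### B.1 Proof of Theorem 1

The allocations on $R$ form a bounded, closed, convex subset of $L^2(P)^R$, which is therefore weakly compact. The maps $\theta,\pi_f,D_f,B_{f,A}$ are linear and continuous. Hence $\Theta(\epsilon,\tau)$ and each $\Theta(\epsilon,\tau;\rho,\sigma)$ are compact intervals.

In any completion, let $\Delta_u=\mathbb E[\phi_{f_u}\mid U=u]-\Phi(f_u)$. If $U$ is constant, then $\Delta_u=0$. Otherwise,
$$\Delta_u=\mathbb P(U\ne u)\big(\mathbb E[\phi_{f_u}\mid U=u]-\mathbb E[\phi_{f_u}\mid U\ne u]\big).\tag{3}$$

**From completions to allocations.** Given an admissible completion, put $w_f(z)=\mathbb P(f_U=f\mid Z=z)$. This is supported on $\mathcal R(\epsilon)$.

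Since $Y\in[0,1]$ has conditional mean $f_U(X)$, we have $Y=f_U(X)$ a.s. on $\{f_U(X)\in\{0,1\}\}$. So $w$ is an allocation, and $\theta(w)=\theta^*$. Conditioning on $(X,U)$ gives $B_{f,A}=0$. By (3),
$$|D_f|=\Big|\sum_{u:f_u=f}\mathbb P(U=u)\Delta_u\Big|\le\tau\pi_f .$$

**From allocations to completions.** Let $w$ be $\tau$-exact. Given $Z$, draw a model $G$ from $w(Z)$. Draw an independent $H$ uniformly from $\{1,\dots,N\}$, where $N\ge2$. Put $U=(G,H)$ and $f_U=G$.

The identities $B_{f,A}=0$ say that $\mathbb E[Y\mid X,U]=f_U(X)$. So this is a completion, and its importance is $\theta(w)$. For $u=(f,k)$ with $\pi_f>0$, we have $\Delta_u=D_f/\pi_f$ and $\mathbb P(U=u)\le1/N$. By (3), the drift of this group is at most
$$\frac{|D_f|/\pi_f}{1-1/N}.$$
For large $N$ this is at most $\tau'$, which proves the second inclusion.

Call an exact allocation *strict* if $|D_f|<\tau\pi_f$ whenever $\pi_f>0$. The same construction shows that
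$$w\text{ strict}\ \Longrightarrow\ \theta(w)\in\mathcal I(\epsilon,\tau).\tag{4}$$

**Closure.** For $f\in\mathcal R(\epsilon)$, let $\tau_f$ be the infimum of those $\tau''\ge0$ for which some $\tau''$-exact allocation on $\mathcal R(\epsilon)$ has $\pi_f>0$. Suppose that $\tau$ differs from every $\tau_f$, and let $w$ be $\tau$-exact.

If $\pi_f(w)>0$, then $\tau_f<\tau$. So some allocation that is exact at a level below $\tau$ gives $f$ positive mass. Average these allocations over all such $f$ to obtain $w^\circ$, which is $\tau''$-exact for some $\tau''<\tau$.

For $0<a\le1$, the mixture $(1-a)w+aw^\circ$ is strict, because every model it uses has $\pi_f(w^\circ)>0$. Apply (4) and let $a\to0$. ∎

### B.2 Proofs of Corollary 1 and Proposition 1

For classifiers, compatibility means $f(x)=y$, so $B_{f,A}=0$. Also $|D_f|\le2\pi_f$ always holds. Every allocation is therefore 2-exact, and the extremes of $\theta$ are attained by choosing an extreme compatible model at each $z$. Since $\mathcal I(\epsilon,\tau')=\mathcal I(\epsilon,2)$ for $\tau'>2$, Theorem 1 gives Corollary 1.

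For Proposition 1, an exact allocation has $|D(w)|\le\tau$, and every allocation satisfies
$$\theta(w)=\sum_f\pi_f\Phi(f)+D(w).\tag{5}$$
This gives both inclusions.

Now suppose that $f^+$ is the unique maximizer and $\tau>0$. An allocation with $|D(w)|\le\tau$ and $\theta(w)=\Phi(f^+)+\tau$ must have $\pi_{f^+}=1$ and $D(w)=\tau$. But $\pi_{f^+}=1$ forces $w_{f^+}=1$ a.s., so $D(w)=0$, a contradiction. By compactness, the upper endpoint is strictly smaller. The lower endpoint is symmetric. ∎

### B.3 Proof of Theorem 2

**Nesting.** For $C\ge4$ we have $\hat{\mathcal R}(\epsilon+s_0)\subseteq\hat{\mathcal R}_\lambda$, and $\alpha'\le\alpha$. Hence $\hat I\subseteq\hat I_2\subseteq\hat I_{\rm U}$.

For coverage, let $w$ be the exact allocation of the true completion, as in B.1. Write $G=f_U$ and $G_i=f_{U_i}$, so that the pairs $(Z_i,G_i)$ are i.i.d.

**Coverage of $\hat I_2$.** Let $f^-$ and $f^+$ minimize and maximize $\Phi$ among the sub-models. By (5),
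$$\Phi(f^-)-\tau\le\theta^*\le\Phi(f^+)+\tau.$$
By (T1), both models lie in $\hat{\mathcal R}(\epsilon+s_0)$ except with probability $\delta/2$.

Except with probability $\gamma$, we also have $\hat\Phi(f^-)\le\Phi(f^-)+\alpha'$ and $\hat\Phi(f^+)\ge\Phi(f^+)-\alpha'$. This follows from the definition of $\alpha$ when $\alpha'=\alpha$, and from (T1) otherwise. Thus $\mathbb P(\theta^*\notin\hat I_2)\le\delta/2+\gamma$.

**Coverage of $\hat I_1$.** Consider the unobserved matrix $w^*_{if}=\mathbf 1\{G_i=f\}$, whose rows are a.s. compatible. We show that, except with probability $\delta/2$, it lies in $\hat{\mathcal W}$ and $|\hat\theta(w^*)-\theta^*|\le4t$. Note that $e^{-2nt^2}=\delta/14$.

*Step 1: membership.* Replacing $Z_i$ by a fresh copy changes $\hat L(G_i)$ by at most $1/n$ and makes the sample independent of $G_i$. Since $L(G_i)\le\epsilon$, (T1) gives
$$\mathbb P\big(\hat L(G_i)>\epsilon+1/n+x\big)\le e^{-2nx^2}.$$
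The same bound holds for each fixed sub-model. Take a union bound over the $n$ indices or over the sub-models, whichever are fewer. Then every $G_i$ lies in $\hat{\mathcal R}(\epsilon+s)$ except with probability $\delta/14$.

*Step 2: value.* The statistic
$$\hat\theta(w^*)=\frac1{n(n-1)}\sum_{i\ne k}h(G_i;Z_i,Z_k)$$
has mean $\theta^*$ and is 4-stable in the pairs $(Z_i,G_i)$. So $|\hat\theta(w^*)-\theta^*|\le4t$ except with probability $2\delta/14$.

*Step 3: plug-in error.* At $w^*$ we have $\sum_f|\hat D_f-\tilde D_f|\le E$, where
$$E=\frac1n\sum_i\Big(|\hat\phi_{iG_i}-\phi_{G_i}(Z_i)|+|\hat\Phi(G_i)-\Phi(G_i)|\Big).$$
Conditioning on $(Z_i,G_i)$ bounds the mean of the first absolute value by $(n-1)^{-1/2}$. The replacement from Step 1 and the variance bound in (T1) bound the mean of the second by $4/n+2/\sqrt n$. Hence
$$\mathbb EE\le(2+3\sqrt2)/\sqrt n\le6t.$$

Changing the $k$th pair changes the $k$th summand by at most $4$, and each other summand by at most $2/(n-1)+4/n$. So $E$ is 10-stable, and $E\le16t$ except with probability $\delta/14$.

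*Step 4: net drift.* The statistic $\tilde D(w^*)$ is an average of i.i.d. variables in $[-2,2]$ with mean $D(w)\in[-\tau,\tau]$. So $|\tilde D(w^*)|\le\tau+4t$ except with probability $2\delta/14$.

*Step 5: total violation.* In this step, sums run over models with $\pi_f>0$. Let $\mu_f=D_f/\pi_f$. Since $|\mu_f|\le\tau$,
$$\tilde V(w^*)\le S:=\sum_f|\tilde D_f-\mu_f\hat\pi_f|+\sum_f\sum_{A\in\mathcal A}|\tilde B_{f,A}| .$$
Condition on $G_1,\dots,G_n$. The $Z_i$ remain independent. Each quantity inside an absolute value is $1/n$ times a sum of $n\hat\pi_f$ independent centered variables.

In the first sum, these variables have variance at most $1$. In the second, they have variance at most $\mathbb P(X\in A\mid G=f)/4$, because $\operatorname{Var}(Y\mid X,G)\le1/4$. By Cauchy–Schwarz,
$$\mathbb E[S\mid G_1,\dots,G_n]\le\sum_f\sqrt{\frac{\hat\pi_f}n}\Big(1+\frac12\sum_{A\in\mathcal A}\sqrt{\mathbb P(X\in A\mid G=f)}\Big)\le\kappa\sum_f\sqrt{\frac{\hat\pi_f}n}.$$
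Changing one $Z_i$ changes each of the two sums in $S$ by at most $2/n$. Applying (T1) conditionally gives $S\le\kappa\sum_f\sqrt{\hat\pi_f/n}+4t$ except with probability $\delta/14$.

The failure probabilities in Steps 1–5 sum to $\delta/2$. Outside these events, (2) and Steps 3–5 show that $w^*$ satisfies (1). Steps 1 and 2 then give $\theta^*\in\hat I_1$. A union bound with the result for $\hat I_2$ completes the proof. ∎

### B.4 Proof of Theorem 3

Write $R=\mathcal R(\epsilon+3r)$, $\sigma=42r$, and $\rho=\kappa\sqrt{M/n}+\sigma$. By Theorem 1, the interval $[\theta_-,\theta_+]=\Theta(\epsilon+3r,\tau;\rho,\sigma)$ is nonempty. After discarding a null set, every $z$ is compatible with some member of $R$. Note that $t\le r$, $s\le2r$, and $|\mathcal F|e^{-2nr^2}=\beta/14$.

*Step 1: removing estimated quantities.* By (T1) and a union bound, except with probability $3\beta/14$,
$$\hat{\mathcal R}(\epsilon+s)\subseteq R\qquad\text{and}\qquad\max_f|\hat\Phi(f)-\Phi(f)|\le4r.$$

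Let $Q=n^{-1}\sum_i\max_f|\hat\phi_{if}-\phi_f(Z_i)|$. Applying (T2) conditionally on $Z_i$ gives $\mathbb EQ\le\sqrt{2\ln(2|\mathcal F|)/(n-1)}\le3r$. Changing one observation changes its own summand by at most $2$ and each other summand by at most $2/(n-1)$. So $Q$ is 4-stable, and $Q\le7r$ except with probability $\beta/14$.

On these events, $\sum_f|\hat D_f-\tilde D_f|\le11r$ for every sample allocation. Combine this with (1), (2), and $\sum_{f\in R}\sqrt{\hat\pi_f}\le\sqrt M$. Every $w\in\hat{\mathcal W}$ is then a sample allocation on $R$ with
$$|\hat\theta(w)-\tilde\theta(w)|\le7r,\qquad\tilde V(w)\le\rho-11r,\qquad|\tilde D(w)|\le\tau+\sigma-11r.\tag{6}$$

*Step 2: averaging sample allocations.* Define
$$\Gamma=\max_w\ \min\big\{\tilde\theta(w)-\theta_+,\ \ \rho-\tilde V(w),\ \ \tau+\sigma-|\tilde D(w)|\big\},$$
where $w$ ranges over all sample allocations on $R$. We claim that $\mathbb E\Gamma\le0$.

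Fix $\eta>0$. Choose a sample allocation $\hat w$ within $\eta$ of the maximum. Taking the first such matrix in an enumeration of rational matrices makes this choice measurable. Put
$$\bar w_f(z)=\frac1n\sum_i\mathbb E[\hat w_{if}\mid Z_i=z].$$
For every bounded measurable $g$,
$$\mathbb E[\bar w_f(Z)g(Z)]=\mathbb E\Big[\frac1n\sum_i\hat w_{if}\,g(Z_i)\Big].$$
Taking $g$ to be the indicator of incompatibility with $f$ shows that $\bar w$ is an allocation on $R$. The same identity shows that $\theta,\pi_f,D_f,B_{f,A}$ at $\bar w$ are the expectations of $\tilde\theta,\hat\pi_f,\tilde D_f,\tilde B_{f,A}$ at $\hat w$.

The minimum defining $\Gamma$ is a concave function of these quantities. Jensen's inequality gives
$$\mathbb E\Gamma-\eta\le\min\big\{\theta(\bar w)-\theta_+,\ \ \rho-V(\bar w),\ \ \tau+\sigma-|D(\bar w)|\big\}\le0 .$$
The last inequality holds because either $\bar w$ violates one of the two constraints or $\theta(\bar w)\le\theta_+$. Letting $\eta\to0$ proves the claim.

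*Step 3: concentration.* Change one observation, and replace its row of $w$ by any compatible row. Then $\tilde\theta$ changes by at most $2/n$ and $\tilde D$ by at most $4/n$. The vectors $(\tilde D_f)$, $(\hat\pi_f)$, and $(\tilde B_{f,A})$ change by at most $4/n$, $2/n$, and $2/n$ in $\ell_1$ norm. So $\tilde V$ changes by at most $(6+2\tau)/n\le10/n$.

Thus $\Gamma$ is 10-stable, and $\Gamma\le10r$ except with probability $\beta/14$.

For $w\in\hat{\mathcal W}$, (6) shows that the second and third entries of the minimum are at least $11r$. The first must therefore be at most $10r$, so $\hat\theta(w)\le\theta_++17r$.

The same argument with $\theta_--\tilde\theta(w)$ as the first entry gives $\hat\theta(w)\ge\theta_--17r$, except with a further probability $\beta/14$. Adding the margin $4t\le4r$ proves the theorem, with total failure probability at most $6\beta/14$. ∎

### B.5 Proof of Corollary 2

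Fix $\beta\in(0,\delta]$. Since $\mathcal F$ is finite, $\mathcal R(\epsilon+3r)=\mathcal R(\epsilon)$ for large $n$. Write $\rho_n=\kappa\sqrt{M/n}+42r$.

**Part 1.** Here $\rho_n\to0$. Consider any sequence of allocations $w^n$ on $\mathcal R(\epsilon)$ whose violation with respect to $\mathcal A_n$ is at most $\rho_n$. Every subsequence has a weakly convergent further subsequence. Its limit $w$ is an allocation with $|D_f|\le\tau\pi_f$, so for classifiers $w$ is exact.

In the other case, let $A\in\mathcal A_k$ and $n\ge k$. Then $A$ is a union of cells of $\mathcal A_n$, so $|B_{f,A}(w^n)|\le\rho_n$. Thus $B_{f,A}(w)=0$ on an algebra that generates the Borel sets, and hence on all Borel sets. Again $w$ is exact.

It follows that the endpoints of $\Theta(\epsilon,\tau;\rho_n,\infty)$ converge to those of $\Theta(\epsilon,\tau)$. Apply Theorem 3 and let $\beta\to0$.

**Part 2.** Now $V(w)=0$ is equivalent to exactness, and $\{(w,\rho):V(w)\le\rho\}$ is a finite-dimensional polyhedron. So the endpoints of $\Theta(\epsilon,\tau;\rho,\infty)$ are continuous and piecewise linear in $\rho\ge0$, with finitely many pieces. They are therefore Lipschitz. Since $\rho_n$ and $r$ are $O(n^{-1/2})$ for each fixed $\beta$, Theorem 3 gives the claim.

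**Part 3.** Every allocation is 2-exact by B.2, so the relaxed set in Theorem 3 equals $\Theta(\epsilon+3r,2)$. ∎

### B.6 Proof of Theorem 4(a)

*Step 1: construction.* Let $Y=0$, $X=(X_1,X_2,W)$, and $j=1$. Take $X_1=X_2$ uniform on $\{0,1,2\}$ and independent of $W\in\{1,\dots,m\}\times\{0,1,2\}$. For $\xi\in[-1,1]^m$ and $q=1/(4m)$, define $P_\xi$ by
$$P_\xi(W=(k,0))=P_\xi(W=(k,2))=(1+\xi_k)q,\qquad P_\xi(W=(k,1))=2(1-\xi_k)q .$$
Let $v_0\equiv1$. For $k\ge1$, let $v_k(k',i)=i\,\mathbf 1\{k'=k\}$. The class consists of
$$g_k(X)=\mathbf 1\big\{1\le\big((X_1-X_2)\bmod3\big)\le v_k(W)\big\},\qquad k=0,\dots,m .$$
Every model vanishes on the support, so it has zero loss and is always compatible. Also $\phi_{g_k}=v_k(W)/3$, and $\Phi(g_k)=1/(3m)$ for $k\ge1$. Set $\tau=4/9-1/(3m)$.

*Step 2: the sharp upper bound.* For an allocation $w$ and $k\ge1$, let $y_{ki}=\mathbb E[w_{g_k}\mathbf 1\{v_k(W)=i\}]$. Then
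$$\theta(w)=\frac13+\frac13\sum_{k\ge1}(y_{k2}-y_{k0}),\qquad D_{g_k}-\tau\pi_{g_k}=\frac{2y_{k2}-y_{k1}-4y_{k0}}9 .$$
Let $e_k$ be the positive part of the last expression. Since $y_{k2}\le(1+\xi_k)q$ and $y_{k1}\le2(1-\xi_k)q$,
$$y_{k2}-y_{k0}\le\frac{y_{k2}}2+\frac{y_{k1}}4+\frac{9e_k}4\le q+\frac{9e_k}4 .$$
We also have $y_{k2}-y_{k0}\le(1+\xi_k)q$. Writing $x_-=\max\{-x,0\}$ and using $\sum_ke_k\le V(w)$, we obtain
$$\theta(w)\le T(\xi)+\frac34V(w),\qquad T(\xi):=\frac5{12}-\frac1{12m}\sum_k(\xi_k)_- .\tag{7}$$

To attain $T(\xi)$, give $g_k$ all the mass at $(k,2)$ and $(k,1)$, together with mass $(\xi_k)_+q$ at $(k,0)$. Give the rest to $g_0$, which has zero drift. Then $e_k=0$ and $y_{k2}-y_{k0}=(1-(\xi_k)_-)q\ge0$. The latter implies $D_{g_k}\ge(1/3-\Phi(g_k))\pi_{g_k}\ge0$. So this allocation is exact and has value $T(\xi)$.

The uniform allocation has $D_f=0$ and $\pi_f>0$ for all $f$. Mixing with it gives strict allocations, so by (4), $T(\xi)$ lies in the closure of $\mathcal I(\epsilon,\tau)$. The upper endpoint $\hat u$ of an honest interval therefore satisfies
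$$P_\xi^n(\hat u\ge T(\xi))\ge4/5\qquad\text{for every }\xi.\tag{8}$$

*Step 3: two priors.* Fix an even $K$ and $a\in(0,1]$. Under prior $i\in\{0,1\}$, draw the $\xi_k/a$ independently from the measure $\nu_i$ of (T3). By symmetry,
$$\Delta:=\mathbb E_0T-\mathbb E_1T\ge\frac{c_0a}{24K}.$$
Under either prior, $\operatorname{Var}T\le a^2/(576m)$. By Chebyshev's inequality, $|T-\mathbb E_iT|\le\Delta/4$ except with probability $\zeta:=16K^2/(c_0^2m)$.

*Step 4: the two mixtures are close.* Call the first coordinate of $W$ its cell. Give $W$ the sign $-1$ if its second coordinate is $1$, and $+1$ otherwise. Cells are uniform, and signs in cell $k$ have mean $\xi_k$. Given cells and signs, the law of the remaining data does not depend on $\xi$.

Condition on the cells of the $n$ observations, and let $N_k$ be the count in cell $k$. Under either mixture, the signs in different cells are independent. The signs $(\omega_l)$ in cell $k$ have density
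$$\sum_{H\subseteq\{1,\dots,N_k\}}a^{|H|}\Big(\int x^{|H|}d\nu_i\Big)\prod_{l\in H}\omega_l$$
with respect to the uniform law. The products of signs are orthonormal, and the moments agree up to order $K$. So the total variation distance in cell $k$ is at most $\big(\sum_{l>K}\binom{N_k}la^{2l}\big)^{1/2}$.

Now $\mathbb E\binom{N_k}l=\binom nlm^{-l}\le(en/(lm))^l$. Put $x=ena^2/(Km)$, and suppose $x\le1/4$. Summing over cells and applying Jensen's inequality bounds the distance between the two data mixtures by
$$m\Big(\sum_{l>K}x^l\Big)^{1/2}\le m\,x^{K/2}.$$
This is at most $1/m$ under either of the following choices.

- For arbitrary $n$, take $K$ to be the least even integer at least $2\log_2m$, and take $a^2=\min\{1,Km/(4en)\}$.
- For $n\le m^{1-b}$, take $K$ to be the least even integer at least $4/b$, and take $a=1$. Then $x\le m^{-b}\le1/4$ for large $m$.

*Step 5: conclusion.* By (8) and Step 3, the event $\{\hat u\ge\mathbb E_0T-\Delta/4\}$ has probability at least $4/5-\zeta$ under mixture $0$. By Step 4, it has probability at least $4/5-\zeta-1/m$ under mixture $1$. Using Step 3 again, under mixture $1$ and for large $m$,
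$$\mathbb P\big(\hat u\ge T(\xi)+\Delta/2\big)\ge\frac45-2\zeta-\frac1m\ge\frac34 .$$
The same bound then holds for some fixed $\xi$.

If $\rho\le\Delta/4$, then (7) shows that every point of $\Theta(1,\tau;\rho,\infty)\oplus\rho$ is at most $T(\xi)+7\Delta/16$. So the honest interval leaves this set with probability at least $3/4$.

Finally, $\Delta/4\ge c_0a/(96K)$. Under the first choice, this is at least $c\min\{1/\ln m,\sqrt{m/(n\ln m)}\}$. Under the second, $K\le6/b$, so it is at least $cb$. ∎

### B.7 Proof of Theorem 4(b)

Let $Y=0$, $X=(X_1,X_2,W_1,\dots,W_m)$, and $j=1$. Here $X_1=X_2$ is a fair bit, and $X_1,W_1,\dots,W_m$ are independent bits. The class consists of $g_0=0$ and $g_k=\max\{W_k,\mathbf 1\{X_1\ne X_2\}\}$ for $k\ge1$. Then $L(g_k)=\mathbb P(W_k=1)$ and $\phi_{g_k}=(1-W_k)/2$.

Put $d=\min\{1/4,\sqrt{3\ln m/(32n)}\}$. Under $P_0$, every $W_k$ has mean $1/4+d$. Then $\mathcal R(\epsilon')=\{g_0\}$ for $0\le\epsilon'<1/4+d$. So the set in the theorem is $\{0\}$ for small $c$, and a constant $U$ gives an admissible completion.

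Let $P_k$ agree with $P_0$ except that $W_k$ has mean $1/4$. Take $U=W_k$, with sub-model $g_k$ when $U=0$ and $g_0$ when $U=1$. This completion is $(1/4,1/2)$-admissible and has importance $3/8$. An honest interval thus contains $3/8$ with probability at least $4/5$ under $\bar P=m^{-1}\sum_kP_k^n$.

Under $P_0^n$, the likelihood ratios $dP_k^n/dP_0^n$ are independent with mean $1$. Each has second moment
$$\Big(1+\frac{d^2}{(1/4+d)(3/4-d)}\Big)^n\le e^{16nd^2/3}\le\sqrt m .$$
Their average has variance at most $m^{-1/2}$. So the total variation distance between $\bar P$ and $P_0^n$ is at most $m^{-1/4}/2$, which is at most $1/20$ for $m\ge10^4$. The interval therefore contains $3/8$ with probability at least $3/4$ under $P_0^n$. ∎
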